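# HOW FAST CAN GMRES BE IN ITS SLOW PHASE? BEST-CASE BOUNDS FOR A CONVECTION-DIFFUSION MODEL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convection-diffusion problem discretized by the streamline upwind Petrov–Galerkin (SUPG) method, Liesen and Strakoš related the initial phase of slow GMRES convergence to the first significant entry of the transformed right-hand side. Their lower bounds contain a singular value that depends on the whole right-hand side. We study what follows from significance alone. Consider the limiting Jordan block of order $N$ and a right-hand side whose first entry is at least a fixed fraction $\alpha\in(0,1)$ of its norm. We give an explicit lower bound on the relative residual at every step $n<N$. For $n\to\infty$ and $N-n\ge\sqrt N$ it is
$$\exp\Big(-(1+o(1))\sqrt{N\log\tfrac1\alpha\,\log\tfrac{N+n}{N-n}}\Big).$$
Examples show that the exponent always has the right order, and the right constant when $n/N$ tends to $0$ or $1$. For $N-n\gg\sqrt{N\log N}$, the bound and the examples carry over to the low-frequency blocks of the SUPG matrix at every mesh Peclet number greater than one. The examples use a source term. For a zero source we prove a polynomial lower bound for $n\le cN$, $c<1$, if the Peclet number is polynomially bounded and the lowest mode has a significant first entry and at least inverse polynomial weight.

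**Key words.** convection-diffusion problem, SUPG discretization, GMRES, best-case convergence, Jordan block, Toeplitz determinants

**AMS subject classifications.** 65F10, 65N22, 15B05, 30C10

## 1. Introduction.

A lower bound for a Krylov subspace method must assume something about the right-hand side, since an eigenvector gives convergence in one step. For discretized flow problems a natural assumption is that the data are significant near the inflow boundary. This information has to cross the grid, and one expects little progress until it has done so. Ernst [6] conjectured that this crossing time governs the initial phase of slow convergence of GMRES [12].

Liesen and Strakoš [11] analyzed this phase for a model problem on an $N\times N$ grid. They transformed the matrix orthogonally into $N$ tridiagonal Toeplitz blocks. Their conclusion is that one block close to a Jordan block, whose right-hand side has its first significant entry in position $l$, prevents fast convergence for $N-l$ steps. The supporting bounds [11, (3.18), (3.22)] contain the smallest singular value of a matrix formed from the right-hand side. The authors point out that ill-conditioning of this matrix would permit fast convergence, and they evaluate the singular value numerically in their examples. This leaves open how small the singular value and the residual can be when the leading entry is significant.

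We call an entry significant if its modulus is at least $\alpha$ times the norm of the vector. For the Jordan block, Theorem 3.3 bounds both quantities from below in terms of $N$, $n$, and $\alpha$ only. With $H=\log(1/\alpha)$ fixed and $n\to\infty$, the smallest possible relative residual $\varrho$ satisfies
$$
\log\frac1\varrho\ \sim\ \begin{cases}\sqrt{2Hn}, & n=o(N),\\[2pt] \sqrt{HN\log\frac{N}{N-n}}, & \sqrt N\le N-n=o(N),\\[2pt] \frac{HN}{N-n}, & 1\le N-n\le \sqrt N/\log N.\end{cases}
$$
For fixed $n$ we find the limit of $\varrho$ as $N\to\infty$ exactly.

Thus a significant entry excludes linear convergence for most of the initial phase, but it does not force a plateau. For example, for every $N>283$ there is a right-hand side with $\alpha=1/2$ for which the relative residual at step $283$ is below $10^{-8}$. For the first unit vector it is about $0.06$. Section 5 gives the corresponding results for the SUPG matrix, under the restrictions listed in the abstract.

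Residual formulas for Jordan blocks and tridiagonal Toeplitz matrices were obtained by Ipsen [7] and by Liesen and Strakoš [10]. Later work treats worst-case behavior [15], upper bounds and special right-hand sides [9], the second phase [5], and admissible convergence curves [4]. We know of no earlier lower bound in terms of significance alone that is better than exponentially small. Root-exponential estimates are familiar from Littlewood-type problems [2] and from the Szegő minimum problem [1], where Chebyshev polynomials on arcs also appear. Those works do not treat the truncation at the outflow boundary, which causes the dependence on $N-n$ above.

Section 2 fixes the notation. Section 3 derives the lower bound, and section 4 constructs the examples. Section 5 returns to the discretized operator, and section 6 discusses what remains open. All statements concern exact arithmetic and the zero initial guess.

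## 2. The model problem and the best-case residual.

### 2.1. The transformed system.

Consider $-\nu\Delta u+\partial u/\partial\eta_2=f$ on the unit square with Dirichlet boundary conditions. We use the bilinear SUPG discretization of [11], with $h=1/(N+1)$, mesh Peclet number $P_h=h/(2\nu)>1$, and tuning parameter $\delta=(1-1/P_h)/2$. The following facts are from [11, sections 2, 3.1, and 3.2].

Arrange the right-hand side $b_V$ as an $N\times N$ matrix $B_V$ whose columns correspond to vertical grid lines. Put
$$u_j=\sqrt{2h}\,[\sin(ij\pi h)]_{i=1}^N,\qquad \hat b^{(j)}=B_Vu_j=[\rho^{(j)}_1,\dots,\rho^{(j)}_N]^T .$$
Then $\|b_V\|^2=\sum_j\|\hat b^{(j)}\|^2$, and the GMRES residuals satisfy
$$\|r_n\|^2=\min_{\deg p\le n,\ p(0)=1}\ \sum_{j=1}^N\|p(T_j)\hat b^{(j)}\|^2. \tag{2.1}$$
With the downward shift matrix $Z$ and $\omega_j=2\cos(j\pi h)$, the blocks are
$$T_j=|\gamma_j|\big((1+5|\zeta_j|)I-Z-\zeta_jZ^T\big), \tag{2.2}$$
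$$6|\gamma_j|=h(4+\omega_j)-\nu(2-\omega_j),\qquad \zeta_j=-\Big(2P_h\frac{4+\omega_j}{2-\omega_j}-1\Big)^{-1}.$$
In particular $|\zeta_j|\le1/(P_h-1)$. If $jh\to0$, then uniformly in $P_h>1$,
$$|\gamma_j|=h\big(1+O(j^2h^2)\big),\qquad |\zeta_j|\sim\frac{(j\pi h)^2}{12P_h}. \tag{2.3}$$

For $f=0$, the entries of $B_V$ outside its first and last rows and columns vanish. With a source term every real $b_V$ can occur, because the SUPG test functions are linearly independent. Indeed, if $v\in H^1_0$ and $v+\delta h\,\partial v/\partial\eta_2=0$, then testing with $v$ gives $v=0$.

### 2.2. The limiting Jordan block.

For $\zeta_j=0$, the matrix (2.2) is a multiple of $I-Z$. Its residuals have the form $q(Z)b$ with $q(1)=1$. We identify $b=[b_0,\dots,b_{N-1}]^T$ with $b(z)=\sum b_iz^i$, so that $q(Z)b$ consists of the first $N$ coefficients of $q(z)b(z)$. For $0<\alpha<1$ and $1\le n<N$, the *best-case residual* is
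$$\varrho_\alpha(N,n)=\min\{\|q(Z)b\|:\ \deg q\le n,\ q(1)=1,\ \|b\|=1,\ |b_0|\ge\alpha\},$$
where $q$ and $b$ are real. If the first nonzero entry is in position $l$, one replaces $N$ by $N-l+1$.

We write
$$m=N-n,\qquad H=\log\frac1\alpha,\qquad \Lambda=\log\frac{N+n}{N-n},$$
and define
$$\Phi=\Phi_\alpha(N,n)=\min_{0<t\le m}\Big(\frac{HN}t+\frac{t\Lambda}4\Big)=\begin{cases}\sqrt{HN\Lambda},&m^2\Lambda\ge4HN,\\ HN/m+m\Lambda/4,&\text{otherwise.}\end{cases} \tag{2.4}$$
The minimizer is $t_*=\min(m,2\sqrt{HN/\Lambda})$. Since $\Lambda\ge2n/N$, we have $\Phi\ge\sqrt{2Hn}$.

For functions, $\langle\cdot\rangle$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$ denote the mean and the norms on the unit circle with normalized measure. The orthogonal projection onto the Hardy space $\mathcal H^2$ is $P_+$. Constants in $O(\cdot)$ may depend on $\alpha$.

## 3. A lower bound for the Jordan block.

Let $Q$ be a polynomial of degree at most $n$. By the Fejér–Riesz theorem there is a unique polynomial $R$ without zeros in the closed unit disc such that $R(0)>0$ and
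$$|R|^2=1+|Q|^2\quad\text{on the unit circle.}$$
We call $R$ the *spectral factor* of $Q$. Its degree is at most $n$, so $R(z)=R(0)\prod_{i=1}^n(1-\bar a_iz)$ with $|a_i|<1$. Write $\log R=\sum_{k\ge0}c_kz^k$. Expanding the logarithms gives
$$E\equiv\sum_{k\ge1}k|c_k|^2=-\sum_{i,j=1}^n\log|1-a_i\bar a_j|. \tag{3.1}$$
We first show that a small residual makes $mc_0+E$ small. We then show that this quantity controls $\|R\|_\infty$.

### 3.1. A determinant inequality.

The use of operator determinants below is in the spirit of Widom's proof of the strong Szegő theorem [17].

**LEMMA 3.1.** *For every $b\in\mathbb C^N$ with $b_0\ne0$,*
$$mc_0+E\le\frac N2\log\frac{\|b\|^2+\|Q(Z)b\|^2}{|b_0|^2}.$$

*Proof.* Let $Z_k$ be the shift of order $k$, and put $D_k=\det(I+Q(Z_k)^*Q(Z_k))$ and $D_0=1$. Deleting the first row and column of this matrix gives the corresponding matrix of order $k-1$. By the Schur complement formula,
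$$D_k/D_{k-1}=\min\{\|v\|^2+\|Q(Z_k)v\|^2:\ v\in\mathbb C^k,\ v_0=1\}.$$
Taking for $v$ the truncations of $b/b_0$ yields
$$D_N\le\big((\|b\|^2+\|Q(Z)b\|^2)/|b_0|^2\big)^N. \tag{3.2}$$

To bound $D_N$ from below, define a self-adjoint operator $\mathcal A$ on $\mathcal H^2$ by
$$(\mathcal Ag,g)=\|P_+(g/\bar R)\|_2^2+\|P_+(\bar Qg/\bar R)\|_2^2 .$$
Then $0\le\mathcal A\le I$. For a finite-dimensional subspace $\mathcal K$, let $\Delta(\mathcal K)$ be the determinant of the compression of $\mathcal A$ to $\mathcal K$. By Fischer's inequality, enlarging $\mathcal K$ cannot increase $\Delta(\mathcal K)$.

Let $\Theta$ be a finite Blaschke product, let $\mathcal K_\Theta=\mathcal H^2\ominus\Theta\mathcal H^2$, and let $X$ be the compression of multiplication by $z$ to $\mathcal K_\Theta$. The eigenvalues of $X$ are the zeros of $\Theta$. Moreover, $P_+(\bar\psi g)=\psi(X)^*g$ for $g\in\mathcal K_\Theta$ and $\psi$ analytic on the closed disc. Hence
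$$\Delta(\mathcal K_\Theta)=\frac{\det(I+Q(X)Q(X)^*)}{|\det R(X)|^2}. \tag{3.3}$$
For $\Theta=z^N$ this equals $D_Ne^{-2Nc_0}$.

Now take $\Theta=z^n\bar R/R$, whose zeros are $a_1,\dots,a_n$. If $g\in\Theta\mathcal H^2$, then $g/\bar R$ and $\bar Qg/\bar R$ belong to $\mathcal H^2$. So $(\mathcal Ag,g)=\|g\|_2^2$, and therefore $\mathcal Ag=g$. Thus $\mathcal A$ is the identity on $\mathcal K_\Theta^\perp$. By (3.3) and (3.1),
$$D_Ne^{-2Nc_0}\ge\Delta(\mathcal K_{z^N}+\mathcal K_\Theta)=\Delta(\mathcal K_\Theta)\ge\prod_{i=1}^n|R(a_i)|^{-2}=e^{-2nc_0+2E}.$$
Together with (3.2), this proves the lemma. ∎

### 3.2. Growth of the spectral factor.

**LEMMA 3.2.** *For $0<t\le m$, put $\varepsilon_t=\frac12(t/m)^2\min(\Lambda,1)$. Then*
$$\log\|R\|_\infty\le\frac{mc_0+E}t+\frac t4(\Lambda+\varepsilon_t).$$

*Proof.* By rotation it suffices to estimate $\log|R(1)|$, and by continuity we may assume $t<m$. Put $F=\log R$ and $U=\operatorname{Re}F$. On the circle,
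$$U\ge0,\qquad 2\operatorname{Re}zF'=\sum_i 2\operatorname{Re}\frac{-\bar a_iz}{1-\bar a_iz}\le n. \tag{3.4}$$
We use the Dirichlet form
$$\mathcal D(g,\tilde g)=\operatorname{Re}\sum_kk\,g_k\overline{\tilde g_k}=\langle\operatorname{Re}g\cdot2\operatorname{Re}z\tilde g'\rangle .$$
Note that $\mathcal D(F,F)=E$. The functions used below are continuous on the closed disc and have derivatives in $\mathcal H^1$, so the second expression follows by a radial limit.

*Step 1: test functions.* For $0<\sigma<1$, let
$$S_\sigma(z)=\sqrt{(1+z)^2-4(1-\sigma^2)z},\qquad G_\sigma(z)=\log\frac{1+z+S_\sigma(z)}{2\sqrt{1-\sigma^2}},$$
with $S_\sigma(0)=1$. The radicand has two simple zeros, both on the circle, and $(1+z+S_\sigma)(1+z-S_\sigma)=4(1-\sigma^2)z$. Hence $G_\sigma$ is analytic in the disc. Its real part is the classical Green function of a circular arc. Differentiation gives $2zG_\sigma'=1-(1-z)/S_\sigma$.

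Let $z=e^{i\theta}$ with $|\theta|\le\pi$, and put $x=|\sin(\theta/2)|$. Then $S_\sigma^2=4z(\sigma^2-x^2)$. It follows that $\operatorname{Re}G_\sigma$ is positive for $x<\sigma$ and zero for $x\ge\sigma$, and that
$$2\operatorname{Re}zG_\sigma'=1-e_\sigma,\qquad e_\sigma=\begin{cases}0,&x<\sigma,\\ x/\sqrt{x^2-\sigma^2},&x>\sigma.\end{cases}$$
Put $\Gamma(\sigma)=G_\sigma(0)=-\frac12\log(1-\sigma^2)$. These facts and (3.4) give
$$\mathcal D(G_\sigma,G_{\sigma'})=\Gamma(\min(\sigma,\sigma')),\qquad \mathcal D(F,G_\sigma)\le n\Gamma(\sigma). \tag{3.5}$$

*Step 2: recovering $U(1)$.* Let $\chi_\sigma=1-\sqrt{(1-\sigma^2/x^2)_+}$, which takes values in $[0,1]$. Its derivative in $\sigma$ is $\sigma e_\sigma/x^2$, whose mean is
$$\frac\sigma\pi\int_{\sigma^2}^1\frac{du}{u\sqrt{(u-\sigma^2)(1-u)}}=1.$$
Hence $\langle\chi_\sigma\rangle=\sigma$. Put $\sigma_1=t/m$. For $x>0$, direct integration gives
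$$\int_0^{\sigma_1}(1-e_\sigma)\frac{d\sigma}{\sigma^2}=-\frac{\chi_{\sigma_1}}{\sigma_1},\qquad \int_0^1|1-e_\sigma|\frac{d\sigma}{\sigma^2}\le\frac2x .$$
We have $\mathcal D(F,G_\sigma)=\langle(U-U(1))(1-e_\sigma)\rangle$, and $(U-U(1))/x$ is bounded. Fubini's theorem therefore yields
$$\int_0^{\sigma_1}\mathcal D(F,G_\sigma)\frac{d\sigma}{\sigma^2}=U(1)-\frac{\langle\chi_{\sigma_1}U\rangle}{\sigma_1}\ge U(1)-\frac{mc_0}t. \tag{3.6}$$

*Step 3: splitting the integral.* Put $\sigma_0=t/(N+n)$. On $(0,\sigma_0)$ we use the inequality in (3.5). The remaining part of the integral is $\mathcal D(F,V)$, where $V=\int_{\sigma_0}^{\sigma_1}G_\sigma\,d\sigma/\sigma^2$. By the identity in (3.5),
$$\mathcal D(F,V)\le\frac Et+\frac t4\mathcal D(V,V)=\frac Et+\frac t2\int_{\sigma_0}^{\sigma_1}\frac{\Gamma(\sigma)}{\sigma^2}\Big(\frac1\sigma-\frac1{\sigma_1}\Big)d\sigma .$$
Consequently,
$$U(1)\le\frac{mc_0+E}t+\int_0^{\sigma_1}\frac{\Gamma(\sigma)}{\sigma^2}\,w(\sigma)\,d\sigma,\qquad w(\sigma)=\min\Big(n,\frac{t/\sigma-m}2\Big).$$
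A computation gives $\int_0^{\sigma_1}w=t\Lambda/2$. Also $\Gamma(\sigma)/\sigma^2=\frac12+\psi(\sigma)$, where $\psi(\sigma)=\sum_{k\ge2}\sigma^{2k-2}/(2k)$.

Since $w\le t/(2\sigma)$, we have $\int\psi w\le t\sigma_1^2/8$. Since $\psi$ increases and $w$ decreases, Chebyshev's integral inequality also gives
$$\int\psi w\le\sigma_1^{-1}\int\psi\int w\le t\Lambda\sigma_1^2/8.$$
Thus $\int\psi w\le t\varepsilon_t/4$, which finishes the proof. ∎

### 3.3. The resulting bound.

**THEOREM 3.3.** *Let $1\le n<N$, and let $b\in\mathbb C^N$ satisfy $|b_0|\ge\alpha\|b\|$. For every polynomial $q$ of degree at most $n$ and every $0<t\le N-n$,*
$$\|q(Z)b\|\ \ge\ \sqrt{\frac t{eN}}\ \alpha^{N/t}\,e^{-t(\Lambda+\varepsilon_t)/4}\,\|q\|_\infty\|b\|. \tag{3.7}$$
*For fixed $\alpha\in(0,1)$ and $n\to\infty$, uniformly in $N>n$,*
$$\|q(Z)b\|\ge e^{-(1+o(1))\Phi}\,\|q\|_\infty\|b\|. \tag{3.8}$$

*Proof.* We may assume $\|b\|=1$ and $q\ne0$. Then $q(Z)b\ne0$. For $Q=(t/N)^{1/2}q/\|q(Z)b\|$, Lemma 3.1 gives $mc_0+E\le NH+t/2$. Lemma 3.2 and $\|Q\|_\infty\le\|R\|_\infty$ now give (3.7).

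For (3.8) take $t=t_*$. Since $N/t_*\le\Phi/H$ and $\Phi\to\infty$, the prefactor is $e^{-o(\Phi)}$. It remains to show that $\varepsilon_{t_*}=o(\Lambda)$, and for this we may assume that $n/N$ converges. If the limit is $1$, then $\Lambda\to\infty$. Otherwise $(t_*/m)^2\le2HN^2/(nm^2)\to0$. ∎

The norm $\|q\|_\infty$ dominates both $|q(1)|$ and the Euclidean norm of the coefficients of $q$. The theorem therefore bounds both the GMRES residual and $\sigma_{\min}([b,Zb,\dots,Z^nb])$. The latter is the singular value in [11, (3.18)] for $\zeta_j=0$.

## 4. Right-hand sides with fast convergence.

### 4.1. Steps far from the end of the initial phase.

The next proof uses Schur's algorithm. The product formula in it is the Szegő–Verblunsky identity, also known as the nonlinear Plancherel identity, and constant parameters lead to the Geronimus polynomials; see [13, 14].

**THEOREM 4.1.** *For $0<\alpha<1$ and $n\ge1$,*
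$$\lim_{N\to\infty}\varrho_\alpha(N,n)^2=\max_{t>0}\frac{\alpha^2\cosh^{2n+2}t-1}{\sinh^2((n+1)t)}. \tag{4.1}$$
*Moreover, for every $N>n$,*
$$\varrho_\alpha(N,n)\le\frac1{\alpha\sinh\sqrt{2(n+1)H}}. \tag{4.2}$$

*Proof.* Let $Q$ be real of degree at most $n$, with spectral factor $R$. Write $\kappa=Q(0)/R(0)$ and $|\kappa|=\tanh t_0$, and put
$$R_1=\frac{R-\kappa Q}{\sqrt{1-\kappa^2}},\qquad Q_1=\frac{Q-\kappa R}{z\sqrt{1-\kappa^2}} .$$
Then $\deg Q_1\le n-1$ and $|R_1|^2=1+|Q_1|^2$ on the circle. Since $|Q|<|R|$ in the closed disc, $R_1$ has no zeros there, and it is the spectral factor of $Q_1$. Furthermore,
$$R(0)=R_1(0)\cosh t_0,\qquad |R(1)|+|Q(1)|\le e^{t_0}\big(|R_1(1)|+|Q_1(1)|\big).$$
After $n+1$ such steps we reach the pair $(1,0)$. Hence
$$R(0)=\prod_{k=0}^n\cosh t_k,\qquad \operatorname{arsinh}|Q(1)|\le\sum_{k=0}^nt_k.$$
By convexity of $\log\cosh$, the equality $|Q(1)|=\sinh((n+1)t)$ implies $R(0)\ge\cosh^{n+1}t$.

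Apply this to $Q=\sinh((n+1)t)\,q$, where $q(1)=1$. For $b\in\mathcal H^2$ with $\|b\|_2\le1$ and $|b(0)|\ge\alpha$ we obtain
$$1+\sinh^2((n+1)t)\,\|qb\|_2^2\ge\|Rb\|_2^2\ge\alpha^2\cosh^{2n+2}t. \tag{4.3}$$
The minimizing polynomials for $\varrho_\alpha(N,n)$ stay bounded as $N\to\infty$, because the first $n+1$ rows of $[b,\dots,Z^nb]$ form a triangular matrix with bounded entries and diagonal $b_0$. Passing to coefficientwise limits and using Fatou's lemma and (4.3) proves the lower bound in (4.1).

For the converse, start from $(R,Q)=(1,0)$ and apply $n+1$ times the map
$$(R,Q)\mapsto(R\cosh t+zQ\sinh t,\ \ R\sinh t+zQ\cosh t).$$
This gives a polynomial $Q_t$ of degree at most $n$ and its spectral factor $R_t$, with $Q_t(1)=\sinh((n+1)t)$ and $R_t(0)=\cosh^{n+1}t$. Put
$$b_t=\alpha R_t(0)/R_t .$$
At $t=0$ its norm is $\alpha$. As $t\to\infty$ we have $R_t/R_t(0)\to(1+z)^n$, so $\|b_t\|_2\to\infty$. Choose $t$ with $\|b_t\|_2=1$. Then equality holds throughout (4.3) for $q=Q_t/Q_t(1)$.

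The first $N$ coefficients of $b_t$ form a vector whose norm lies in $[\alpha,1]$ and tends to $1$. This proves (4.1). It also shows that $\alpha^2\varrho_\alpha(N,n)^2$ is at most the maximum in (4.1) for every $N>n$.

Finally, let $\bar t$ solve $\alpha\cosh^{n+1}\bar t=1$, so that $\bar t\ge\sqrt{2H/(n+1)}$. The quotient in (4.1) is positive only for $t>\bar t$, and $\cosh^{n+1}t/\sinh((n+1)t)$ is decreasing. The maximum is therefore at most $\sinh^{-2}((n+1)\bar t)$, which gives (4.2). ∎

### 4.2. Steps close to the end of the initial phase.

When $n/N\to1$, better examples are obtained by moving a large part of $q(z)b(z)$ beyond the outflow boundary. We start from $1-z^m$ and merge its zeros nearest to $1$. Moving roots of unity in this way is a known device for constructing polynomials with prescribed zeros; compare [16].

**THEOREM 4.2.** *If $\alpha\in(0,1)$ is fixed and $n/N\to1$, then $\varrho_\alpha(N,n)\le e^{-(1-o(1))\Phi}$.*

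*Proof.* Put $L=\log(n/m)$, so that $L\sim\Lambda\to\infty$. Let $k=2\kappa+1$ be the largest odd integer not exceeding $\max\{1,\min(m/2,\sqrt{Hn/L}-1)\}$. Set
$$y=\frac{kL}n,\qquad y_0=\frac{H-ky}m,\qquad a=e^{-y},\qquad s=e^{-y_0}.$$
For large $n$ we have $N^{-2}\le y_0\le H/m$. With $\omega=e^{2\pi i/m}$, define
$$\Psi(z)=\prod_{\kappa<j<m-\kappa}(1-\omega^jz),\qquad F(z)=\frac1{(1-az)^k\Psi(z)}=\sum_{j\ge0}F_jz^j .$$

*Step 1: the right-hand side.* The real polynomial $W(z)=1/F(sz)$ has degree $m$ and no zeros in the closed disc. Its leading coefficient has modulus $s^ma^k=\alpha$. Hence
$$b(z)=z^mW(1/z)/W(z)$$
is a Blaschke product with $|b(0)|=\alpha$. Put
$$Q(z)=\sum_{j\le n}F_js^jz^{n-j},\qquad T=\sum_{j>n}|F_j|s^j.$$
We have $1-W(z)\sum_{j\le n}F_j(sz)^j=z^{n+1}V(z)$, where $\deg V<m$ and $\|V/W\|_2\le T$. Reversing this polynomial identity and dividing by $W$ gives
$$Q(z)b(z)=\frac{z^N-z^{m-1}V(1/z)}{W(z)} .$$
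The first $N$ coefficients of $Qb$ thus have norm at most $T$, while $Q(1)\ge F(s)-T$. Truncating and normalizing $b$, we get
$$\varrho_\alpha(N,n)\le\frac{T}{\alpha(F(s)-T)}\qquad\text{if }F(s)>T. \tag{4.4}$$

*Step 2: the size of $\Psi$.* For $1\le j\le m/2$ we have $4j/m\le|1-\omega^j|\le2\pi j/m$. Therefore
$$\Psi(1)=m\prod_{j=1}^\kappa|1-\omega^j|^{-2}=(m/k)^ke^{O(k)}.$$
The zeros of $\Psi$ have distance at least $2k/m$ from $1$, and their inverse squared distances from $1$ sum to at most $m^2/(4k)$. So $|(\log\Psi)''|\le m^2/k$ for $|z-1|\le k/m$. Since $(\log\Psi)'(1)=(m-k)/2$, it follows that
$$|\Psi(z)|=(m/k)^ke^{O(k)}\qquad\text{for }|z-1|\le k/m. \tag{4.5}$$
Also $|1-\omega^js|^2\le|1-\omega^j|^2+y_0^2$, which gives $\Psi(s)\le e^{H^2}\Psi(1)$.

*Step 3: the tail.* The coefficient $F_j$ is minus the sum of the residues of $F(z)z^{-j-1}$ at the poles of $F$. At a zero $z$ of $\Psi$, pairing conjugate factors gives
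$$\prod_{|i|\le\kappa}|1-\omega^iz|\le|1-z|^k\le a^{-k/2}|1-az|^k .$$
Since $1/\Psi(z)=\prod_{|i|\le\kappa}(1-\omega^iz)/(1-z^m)$, these poles contribute at most $a^{-k/2}\le e^{H/2}$ in total.

For the pole $1/a$, integrate over the circle $|1-az|=k/n$. For large $n$ its points satisfy $|z|\ge e^{(L-2)k/n}>1$ and $|z-1|=O(kL/n)\le k/m$. By (4.5), $|F|\le e^{kL+O(k)}$ on this circle. Hence $|F_j|\le e^{O(k)}$ for all $j>n$, and $T\le N^2e^{O(k)-ny_0}$. Using $1-as\le y+y_0$, we obtain
$$\log\frac{F(s)}T\ \ge\ \frac{nH-k^2L}m+k\log\frac k{m(y+y_0)}-O(k+\log N). \tag{4.6}$$

*Step 4: comparison with $\Phi$.* Suppose first that $m\le\sqrt N/\log N$. Then $\Phi$ and the first term in (4.6) are both asymptotic to $HN/m$. The other terms are bounded below by $-O(m+\log N)=-o(\Phi)$.

Suppose next that $m>\sqrt N/\log N$. Then $k\sim t_*/2$ and $y_0/y=O(N/(mt_*\Lambda))$. This ratio is $O(1)$ if $t_*<m$. It is $O(\Lambda)$ if $t_*=m$, because then $m\le\sqrt N$ and $\Lambda\ge\frac12\log N$ for large $n$. In either case the last two terms of (4.6) add up to $(1-o(1))t_*\Lambda/2$.

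If $t_*<m$, then $t_*\Lambda/2=\Phi$ and the first term is nonnegative. If $t_*=m$, the first term is $HN/m-m\Lambda/4+o(\Phi)$. So (4.6) is always at least $(1-o(1))\Phi$, and (4.4) completes the proof. ∎

**COROLLARY 4.3.** *Fix $\alpha\in(0,1)$. There is $c_\alpha>0$ such that, as $n\to\infty$ and uniformly in $N>n$,*
$$c_\alpha\Phi\le\log\frac1{\varrho_\alpha(N,n)}\le(1+o(1))\Phi .$$
*If $n/N\to0$ or $n/N\to1$, then $\log(1/\varrho_\alpha(N,n))\sim\Phi$.*

*Proof.* The upper estimate is (3.8). If $n/N\to c<1$, then (4.2) shows that the lower limit of $\Phi^{-1}\log(1/\varrho_\alpha)$ is at least $\sqrt{c/\operatorname{artanh}c}$, which is read as $1$ for $c=0$. If $c=1$, Theorem 4.2 applies. Every sequence has a subsequence of one of these kinds. ∎

## 5. Analysis for the discretized operator.

The residuals above are far smaller than any power of $h$, so the superdiagonal of $T_j$ cannot be treated as an additive perturbation. We change the right-hand side and the polynomial along with the matrix.

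### 5.1. A representation of the blocks.

We drop the index $j$ and put
$$J=Z+\zeta Z^T,\qquad x=z+\zeta/z,\qquad \phi_i(z)=z^i-(\zeta/z)^i .$$
The residuals for (2.2) have the form $q(J)v$ with $q(1+5|\zeta|)=1$. The value $x=1+5|\zeta|$ corresponds to a point $z_0\in[1,1+6|\zeta|]$. The maximum principle for $z^{-n}q(x)$ in $|z|\ge1$ gives
$$\max_{|z|=1}|q(x)|\ge z_0^{-n}\ge e^{-6n|\zeta|}. \tag{5.1}$$

For $v=[v_1,\dots,v_N]^T$, let $\hat v=\sum v_i\phi_i$. For a Laurent polynomial $g=\sum a_iz^i$, define $\mathcal Fg\in\mathbb C^N$ by
$$(\mathcal Fg)_i=a_i-\zeta^{N+1-i}a_{2N+2-i},\qquad i=1,\dots,N. \tag{5.2}$$
Then $\|\mathcal Fg\|\le(1+|\zeta|)\|g\|_2$. For $1\le i\le N$,
$$\mathcal F\phi_i=e_i,\qquad \mathcal F\phi_{N+1}=0,\qquad \mathcal F\phi_{N+1+i}=-\zeta^ie_{N+1-i}.$$
Since $x\phi_i=\phi_{i+1}+\zeta\phi_{i-1}$, it follows that $\mathcal F(x\phi_i)=J\mathcal F\phi_i$ for $1\le i\le2N$. Thus, for $\deg Q\le n$,
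$$\mathcal F(Q(x)g)=Q(J)\,\mathcal Fg\qquad\text{if }g\in\operatorname{span}\{\phi_1,\dots,\phi_{2N+1-n}\}. \tag{5.3}$$

### 5.2. General source terms.

**THEOREM 5.1.** *Fix $\alpha\in(0,1)$. Consider a sequence of discretizations with $P_h>1$, indices $j$ and $l$, and steps $n$. Put $K=N-l+1$ and $\Phi=\Phi_\alpha(K,n)$, and assume that*
$$n\to\infty,\qquad \zeta_j\to0,\qquad (K-n)/\sqrt{K\log K}\to\infty .$$

(a) *If $\rho^{(j)}_i=0$ for $i<l$ and $|\rho_l^{(j)}|\ge\alpha\|\hat b^{(j)}\|$, then*
$$\|r_n\|\ge\exp\big(-(1+o(1))\Phi-6n|\zeta_j|\big)\,\|\hat b^{(j)}\| .$$

(b) *Let $l=1$. There are real right-hand sides with $\hat b^{(i)}=0$ for $i\ne j$ and $|\rho_1^{(j)}|\ge\alpha\|b_V\|>0$ such that eventually $\|r_n\|\le e^{-c\Phi}\|b_V\|$, where $c>0$ depends only on $\alpha$. If $n/N\to0$ or $n/N\to1$, then $c$ may be replaced by $1-o(1)$.*

The term $6n|\zeta_j|$ is $o(\Phi)$ whenever $\sqrt n\,|\zeta_j|\to0$. This holds for $j=o(N^{3/4})$ at every $P_h>1$, by (2.3). It holds for all $j$ if $P_h/\sqrt n\to\infty$.

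*Proof.* Taking $t=\sqrt{K/\log K}$ in (2.4) shows that $\Phi=o(K-n)$. Changing $K$ by $O(\Phi)$ therefore changes $K$, $K-n$, $\Lambda$, and hence $\Phi$, by factors $1+o(1)$.

Put $r=\alpha/4$. We will use twice that $\|b\|_2\le1$ implies
$$|b(z)-b(0)|\le\alpha/3\qquad\text{for }|z|\le r. \tag{5.4}$$

(a) Let $v=\hat b^{(j)}/\|\hat b^{(j)}\|$. Fix $\vartheta>0$, and put $M=(1+\vartheta)\Phi$ and $D=\lceil M\rceil$. By (2.1), (5.1), and scaling, it suffices to show that eventually no polynomial $Q$ of degree at most $n$ satisfies
$$\|Q(J)v\|\le1,\qquad \max_{|z|=1}|Q(x)|=e^M .$$
Suppose that such polynomials exist along a subsequence.

*Removing the outflow boundary.* Write $Q(x)\hat v=\sum a_i\phi_i$, so that $\sum|a_i|^2=O(e^{2M})$. Since $|\zeta|^De^M\to0$, relations (5.2) and (5.3) give $\sum_{i\le N-D}|a_i|^2=O(1)$. The coefficients $-\zeta^ia_i$ of the negative powers then also have norm $O(1)$, because $N-D\ge D$. Put
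$$b(z)=\sum_{i=0}^{K-1}v_{l+i}z^i,\qquad B(z)=z^{-l}\hat v=b(z)-(\zeta/z^2)^l\,b(\zeta/z).$$
We have shown that
$$Q(x)B=g_1+z^{K-D}g_2,\qquad \|g_1\|_2=O(1),\quad \|g_2\|_2=O(e^M), \tag{5.5}$$
where $g_1$ is a Laurent polynomial and $g_2$ is a polynomial. Also $B-b=O(\zeta)$ on $r/2\le|z|\le1$.

*Removing the negative powers of $Q$.* Write $Q(x)=Q_++Q_-$, where $Q_+=\sum_{i=0}^nq_iz^i$ and $Q_-=\sum_{i=1}^nq_i(\zeta/z)^i$. Let $\|\cdot\|_{(r)}$ be the $L^2$ norm on $|z|=r$. Then $\|Q_-\|_{(r)}\le(|\zeta|/r^2)\|Q_+\|_{(r)}$. By (5.4), eventually $|B-b(0)|\le|b(0)|/2$ on this circle. Hence
$$\|P_+(Q(x)B)\|_{(r)}\ge(\tfrac12-o(1))\,|b(0)|\,\|Q_+\|_{(r)} .$$
The left side is $O(1)$ by (5.5). Thus $q_i=O(r^{-i})$, and $\|Q_-\|_\infty=O(\zeta)$.

*Removing the negative powers of $B$.* On $r/2\le|z|\le r$, the function $\log(B/b)$ is analytic and $O(\zeta)$. Split its Laurent series as $\ell_++\ell_-$, where $\ell_-$ contains the negative powers. Put
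$$w=e^{-\ell_-}=1+\sum_{i\ge1}w_iz^{-i}.$$
Then $w=1+O(\zeta)$ for $|z|\ge r$, and so $|w_i|\le2r^i$.

The function $\tilde b=wB$ is analytic for $|z|>r/2$ and equals $be^{\ell_+}$ on the annulus. It is therefore entire, with $\|\tilde b\|_2\le1+o(1)$ and $|\tilde b(0)|\ge\alpha-o(1)$. By (5.5),
$$Q_+\tilde b=wg_1-Q_-\tilde b+z^{K-D}wg_2 .$$
In the last term, only the $w_i$ with $i>D$ contribute to powers below $K-2D$. That contribution has norm $O(r^De^M)=O(1)$. So the first $K-2D$ coefficients of $Q_+\tilde b$ have norm $O(1)$.

Now apply (3.8) in dimension $K-2D$, with significance levels increasing to $\alpha$. It gives $\|Q_+\|_\infty\le e^{(1+o(1))\Phi}$. This contradicts $\|Q_+\|_\infty=e^M+o(1)$.

(b) Fix $\alpha'\in(\alpha,1)$, and put $D=\lceil2\Phi\rceil$ and $N'=N+2D$. Let $(q,b_*)$ attain $\epsilon=\varrho_{\alpha'}(N',n)$. By (4.2), $\epsilon\to0$. Set
$$b(z)=b_*(z/z_0),\qquad Q(z)=q(z/z_0)/\epsilon .$$
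Then $Q(z_0)=1/\epsilon$, and eventually $\|Q\|_\infty\le e^D$ by (3.8). Hence
$$Qb=g_1+z^{N'}g_2$$
with polynomials satisfying $\|g_1\|_2\le1$ and $\|g_2\|_2\le e^D$. Together with (5.4), this shows that $Q=O(1)$ on $|z|\le r$.

Define
$$\tilde Q(x)=Q(z)+Q(\zeta/z),\qquad g(z)=\phi_1(z)\,b(z)\,b(\zeta/z)/b(0),\qquad v=\mathcal Fg .$$
Here $\tilde Q$ is a polynomial in $x$ of degree at most $n$, and $\tilde Q(1+5|\zeta|)=1/\epsilon+O(1)$. Since $g(\zeta/z)=-g(z)$, the function $g$ is a combination of $\phi_1,\dots,\phi_{N'}$. As $N'+n\le2N$ eventually, (5.3) applies to $g$.

We can write $g=zbw$, where $w=1+\sum_{i\ge1}w_iz^{-i}$ and $|w_i|\le2|\zeta|^{i/2}/\alpha$. Thus $\|v\|\le1+o(1)$ and $|v_1|\ge\alpha'-o(1)$, so eventually $|v_1|\ge\alpha\|v\|$. Furthermore,
$$\tilde Q(x)g=zw\big(g_1+Q(\zeta/z)b\big)+z^{N'+1}wg_2 .$$
The first term has norm $O(1)$. In the second, the $w_i$ with $i>D$ contribute $O(|\zeta|^{D/2}e^D)=O(1)$. The rest has norm $O(e^D)$ and contains only powers at least $N+1+D$, whose coefficients $\mathcal F$ multiplies by at most $|\zeta|^D$. Hence $\|\tilde Q(J)v\|=O(1)$.

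For $B_V=vu_j^T$, relation (2.1) now gives $\|r_n\|/\|b_V\|=O(\varrho_{\alpha'}(N',n))$. Corollary 4.3 proves the first claim. Letting $\alpha'$ decrease to $\alpha$ sufficiently slowly proves the second. ∎

### 5.3. The zero source term.

Without a source, different blocks share the interior entries of their right-hand sides. We show that the cancellation needed for fast convergence cannot then take place in two blocks at once.

**THEOREM 5.2.** *Fix $\alpha,c\in(0,1)$ and $\beta>0$. Let $f=0$ and $1<P_h\le N^\beta$, and let the Dirichlet data satisfy*
$$|\rho^{(1)}_1|\ge\alpha\max_i|\rho^{(1)}_i|,\qquad |\rho_1^{(1)}|\ge N^{-\beta}\|b_V\|>0 .$$
*If $N$ is sufficiently large in terms of $\alpha$, $\beta$, and $c$, then*
$$\|r_n\|\ge N^{-(2\beta+4)/(1-c)}\,\|b_V\|\qquad\text{for all }n\le cN .$$

*Proof.* Put $\epsilon=N^{-(2\beta+4)/(1-c)}$. Suppose that the GMRES polynomial $p$ gives $\|r_n\|<\epsilon\|b_V\|$. For $j=1,3$, let
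$$v^{(j)}=\frac{\sin(\pi h)}{\sin(j\pi h)}\,\frac{\hat b^{(j)}}{\rho_1^{(1)}} .$$
Then $\|v^{(j)}\|\le N^\beta$ and $\|p(T_j)v^{(j)}\|\le\epsilon N^\beta$. For odd $j$ the first and last entries of $u_j$ are equal. By the structure of $B_V$, the two vectors therefore agree in positions $2,\dots,N-1$, where their entries are bounded by $1/\alpha$. Their first entries are $1$ and some number $s$.

Define
$$F_j(z)=p\big(|\gamma_j|(1+5|\zeta_j|-z-\zeta_j/z)\big),\qquad M(t)=\max_{|z|=t}|F_1(z)| .$$
The maximum principle for $z^{\pm n}F_1$ gives $M(t')\le\max(t/t',t'/t)^nM(t)$. By Cauchy's estimate, $F_1'=O(NM(t))$ within distance $1/N$ of the circle $|z|=t$, for $1/2\le t\le1$. On this circle, (2.3) gives $F_3(z)=F_1(z')$ with $z'=z+O(h^2)$. Hence $F_3-F_1=O(M(t)/N)$ there.

Take $r=\epsilon^{1/N}$, which tends to $1$. Let $z_1$ maximize $|F_1|$ on $|z|=r$, and let $z_2=z_1e^{id/N}$ with a small constant $d>0$. Then $|F_j(z_k)|\ge M(r)/2$ for $j=1,3$ and $k=1,2$.

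Form $\hat v^{(j)}$ with $\zeta=\zeta_j$, and expand $F_j\hat v^{(j)}=\sum a_i\phi_i$. The coefficients have norm $O(N^\beta M(1))$, and $M(1)\ge1/2$ by (5.1). On $|z|=r$ we have $|\phi_i|\le2r^i$. Using (5.2), (5.3), and $|\zeta_j|\le r$, we obtain on this circle
$$|F_j\hat v^{(j)}|\le2\sqrt N\,\epsilon N^\beta+4r^N\sum_i|a_i|=O\big(N^{\beta+1/2}\epsilon M(1)\big).$$
Since $M(1)\le\epsilon^{-c}M(r)$, it follows that $\hat v^{(j)}(z_k)=O(\eta)$ with $\eta=N^{-\beta-7/2}$.

In $\hat v^{(1)}-\hat v^{(3)}$, the powers $z^2,\dots,z^{N-1}$ cancel. The corresponding negative powers contribute $O(\zeta_1^2)$, and the last entries contribute $O(N^\beta r^N)=O(\eta)$. Therefore
$$(1-s)z_k^2-(\zeta_1-s\zeta_3)=O(\eta+\zeta_1^2),\qquad k=1,2 .$$
Subtracting these two relations gives $1-s=O(N(\eta+\zeta_1^2))$. Substituting back gives
$$\zeta_1-\zeta_3=O\big(N\eta+N\zeta_1^2\big).$$
By (2.3) and $P_h\le N^\beta$, the right side is $o(|\zeta_1|)$. But (2.3) also gives $|\zeta_1-\zeta_3|\sim8|\zeta_1|$, a contradiction. ∎

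For $j=1$ and large $N$, the right-hand sides of Theorem 5.1(b) satisfy both displayed assumptions of Theorem 5.2. At $n=\lfloor cN\rfloor$ their residuals are smaller than every power of $N$. The assumption $f=0$ therefore cannot be dropped.

## 6. Concluding discussion.

For the limiting Jordan block, the singular value in the bounds of [11] can be replaced by an explicit function of $N$, $n$, and $\alpha$. No bound in these three quantities can improve the order of its exponent. The constant cannot be improved when $n/N$ tends to $0$ or $1$. Under the assumptions of Theorem 5.1, the same holds for the low-frequency blocks of the SUPG matrix.

The examples do not contradict the inequalities of [11]. They show that the ill-conditioning allowed for there does occur with a significant first entry. They are tailored to the step $n$, and we do not claim that they are typical. Theorems 5.1 and 5.2 also show that the choice of a zero source changes the best possible convergence, from root-exponential to at most polynomial under the stated assumptions.

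We have not determined the sharp constant when $n/N\to c\in(0,1)$. There the exponent of the example is at least $\sqrt{c/\operatorname{artanh}c}-o(1)$ times that of the bound. This factor exceeds $0.95$ for $c\le1/2$ and $0.78$ for $c\le0.9$. The last $O(\sqrt{N\log N})$ steps are covered for the Jordan block but not for the tridiagonal blocks, and the power of $N$ in Theorem 5.2 has not been optimized. The acceleration after the initial phase, posed in [3, Problem 2.14], is a separate question that these bounds do not address.
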